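# A SHORT PROOF OF THE ERROR BOUND FOR $\ell_{1-2}$ PENALIZED LEAST ABSOLUTE DEVIATION REGRESSION, WITH A CORRECTED CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qin and Zhang stated an error bound of order $\sqrt{\kappa\log m/n}$ for least absolute deviation regression penalized by a weighted difference of $\ell_1$ and $\ell_2$ norms. We give a short, self-contained proof of this bound, under their hypotheses and at their confidence level, with a corrected constant. A correction is unavoidable: we construct designs that satisfy all their hypotheses and on which the printed bound fails with probability tending to one. The corrected constant has the optimal dependence on the $\ell_1$ restricted eigenvalue of the design, and it needs only one of their two design conditions. We also recover the printed constant whenever the faulty inequality in the original argument happens to hold.

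**Key words:** *sparse linear regression, least absolute deviation, nonconvex penalty, contraction principle, estimation error*

**Mathematics Subject Classification:** *62J07, 60E15, 90C26*

## 1 Introduction

A regression model with more coefficients than observations can still be estimated if few coefficients are nonzero. We study the model
$$\mathbf y=A\mathbf x^*+\mathbf z,$$
where $A$ is a fixed $n\times m$ matrix whose columns have Euclidean norm $\sqrt n$, the vector $\mathbf x^*$ has $\kappa$ nonzero entries, and the noise $\mathbf z$ has independent entries that need not have any moments.

The Lasso [12] combines the squared loss with an $\ell_1$ penalty and is sensitive to heavy tails. Belloni and Chernozhukov [2] and Wang [14] analyzed robust versions based on the quantile loss and the least absolute deviation (LAD) loss. The difference of the $\ell_1$ and $\ell_2$ norms was studied as a sparsity penalty in [6, 15]. Qin and Zhang [11] joined these two lines of work in the estimator
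$$\hat{\mathbf x}\in\arg\min_{\mathbf x}\ \|\mathbf y-A\mathbf x\|_1+\lambda\big(\|W\mathbf x\|_1-\gamma\|W\mathbf x\|_2\big),\tag{1.1}$$
where $W=\operatorname{diag}(w_1,\dots,w_m)$ is fixed and positive. Their main result [11, Theorem 3.6] asserts that, with high probability and for an explicit constant $C$,
$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le C\delta,\qquad \delta:=\sqrt{\frac{\kappa\log m}{n}}.\tag{1.2}$$

We know of two routes to bounds of this type. The route of [11, 14] covers the sparse unit vectors by a net, telescopes the loss over blocks of the error vector, and separates two cases according to the size of the prediction error. In [11] it ends with a restricted isometry argument. The route of [2, 7, 13], developed under other hypotheses, is closer to ours. It rescales the error by convexity and then invokes symmetrization and the Ledoux–Talagrand contraction theorem, together in [7, 13] with a concentration inequality for suprema. We keep the rescaling and replace these tools by one lemma with a proof of a few lines.

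Our results are the following.

(a) We prove (1.2) with a corrected constant $C_*$, under the hypotheses of [11] and with at least the probability claimed there (Theorem 3.3(i)). The proof uses no net, no telescoping, no case distinction and no quoted result on empirical processes. The restricted isometry hypothesis is not needed.

(b) We show that **the theorem of [11] is false with its printed constant** $C$, so its literal statement cannot be proved. The new factor in $C_*$ has the best possible order (Proposition 4.1).

(c) We prove (1.2) with the printed constant under either of two supplementary conditions (Theorem 3.3(ii)). One of them says exactly that the faulty inequality used in [11] holds.

Section 2 fixes the tuning parameters and proves three elementary lemmas. Section 3 proves the error bound, Section 4 gives the counterexample, and Section 5 concludes.

**Notation.** For $S\subset[m]=\{1,\dots,m\}$, the vector $\mathbf d_S$ agrees with $\mathbf d$ on $S$ and vanishes on the complement $S^C$. Given $\mathbf d\in\mathbb R^m$, let $T=T(\mathbf d)$ index $\kappa$ entries of largest modulus, and put
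$$N(\mathbf d)=\|\mathbf d_T\|_2=\max_{|S|=\kappa}\|\mathbf d_S\|_2,\qquad M(\mathbf d)=\|\mathbf d_{T^C}\|_1/\sqrt\kappa .$$
The support of $\mathbf x^*$ is $\Lambda$. The vector $\boldsymbol\varepsilon\in\{\pm1\}^n$ has independent uniform entries, and $x_+=\max\{x,0\}$.

## 2 Preliminaries and Tuning Parameters

The setting is that of [11]. We assume $m>3\sqrt\kappa$ and $\kappa\ge2$; the constants of [11] are undefined for $\kappa=1$. For some $a>0$, the noise satisfies
$$\mathcal P(z_i\ge\eta)\le\frac1{2+a\eta}\quad(\eta\ge0),\qquad \mathcal P(z_i\le-\eta)\le\frac1{2+a\eta}\quad(\eta>0).\tag{2.1}$$
Let $\beta=\max_j w_j^{-1}$, fix $c>t>\beta$ and $\sigma>1$, and set
$$\lambda=2c\sqrt{n\log m},\qquad\gamma=\frac{t-\beta}{c},\qquad\bar c=\frac{c-t}{c+t},\qquad\alpha=\frac{(c+\beta)\sqrt\kappa+c\gamma}{(c-\beta)(\sqrt\kappa-1)}>1.$$

Put $u_i=1$ if $z_i\ge0$ and $u_i=-1$ otherwise. By (2.1), these are independent uniform signs. It is a standing assumption of [11, Section 3] that the event
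$$\mathcal E=\{\lambda\ge c\|A^\top\mathbf u\|_\infty\}$$
occurs, and we also work on this event. Hoeffding's inequality and a union bound give $\mathcal P(\mathcal E)\ge1-2/m$.

The first lemma is a standard sorting estimate; compare [1].

**Lemma 2.1.** *For all $\mathbf g,\mathbf d\in\mathbb R^m$, we have $\langle\mathbf g,\mathbf d\rangle\le N(\mathbf g)\big(N(\mathbf d)+M(\mathbf d)\big)$.*

*Proof.* By the rearrangement inequality, we may take both vectors nonnegative and nonincreasing. Apply Cauchy–Schwarz to the first $\kappa$ coordinates, and use $g_j\le N(\mathbf g)/\sqrt\kappa$ for $j>\kappa$. □

The second lemma starts from the integral formula of [14, Lemma 4]. We choose a convex lower bound so that Jensen's inequality will apply.

**Lemma 2.2.** *For all real $s$, we have $E(|z_i+s|-|z_i|)\ge\psi(|s|)$, where $\psi$ is the convex increasing function*
$$\psi(s)=\frac{3as^2}{12+4as},\qquad s\ge0.$$

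*Proof.* For $s>0$, (2.1) and Cauchy–Schwarz give
$$E(|z_i+s|-|z_i|)=\int_0^s\big(1-2\mathcal P(z_i<-\eta)\big)\,d\eta\ge\int_0^s\frac{a\eta\,d\eta}{2+a\eta}\ge\frac{a\left(\int_0^s\eta\,d\eta\right)^2}{\int_0^s\eta(2+a\eta)\,d\eta}=\psi(s).$$
For $s<0$, replace $z_i$ by $-z_i$. □

The third lemma is a contraction principle for centered random functions. In our application it gives what symmetrization and the comparison of Ledoux and Talagrand [10, Theorem 4.12] would give together. The device of changing one coordinate at a time is theirs. The simplification is to bound the supremum by a value at a single nonrandom point. Another contraction principle without symmetrization, for centered random coefficients, appears in [9, Corollary 7].

**Lemma 2.3.** *Let $X_1,\dots,X_n$ be independent random $1$-Lipschitz functions on $\mathbb R$, with $X_i(0)=0$ and $EX_i(s)=0$ for all $s$. If $V\subset\mathbb R^n$ is nonempty and bounded, and $\Phi:\mathbb R\to\mathbb R$ is convex and nondecreasing, then*
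$$E\,\Phi\Big(\sup_{\mathbf v\in V}\sum_iX_i(v_i)\Big)\le E\,\Phi\Big(\sup_{\mathbf v\in V}\langle\boldsymbol\varepsilon,\mathbf v\rangle\Big).$$

*Proof.* Take $\boldsymbol\varepsilon$ independent of the $X_i$. The functions $s\mapsto\varepsilon_is$ also satisfy the hypotheses, so it suffices to show that replacing one $X_i(s)$ by $\varepsilon_is$ cannot decrease the left side. Condition on the other summands and call their sum $b(\mathbf v)$. Define numbers $p,q$ by
$$\sup_V\big(b(\mathbf v)+v_i\big)=p+q,\qquad\sup_V\big(b(\mathbf v)-v_i\big)=p-q.$$
Then $b(\mathbf v)\le p-|v_i-q|$, so the Lipschitz property gives
$$\sup_V\big(b(\mathbf v)+X_i(v_i)\big)\le p+X_i(q).$$
The variable $X_i(q)$ has mean zero and lies in $[-|q|,|q|]$. Bounding $\Phi$ by its chord, we get
$$E\,\Phi\big(p+X_i(q)\big)\le\tfrac12\Phi(p+q)+\tfrac12\Phi(p-q)=E\,\Phi\Big(\sup_V\big(b(\mathbf v)+\varepsilon_iv_i\big)\Big).\qquad\square$$

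## 3 Estimation Error Bound

Let $\hat{\mathbf x}$ be any minimizer in (1.1), and write
$$\mathbf h=W(\mathbf x^*-\hat{\mathbf x}),\qquad\bar A=AW^{-1},\qquad L(\mathbf d)=\|\mathbf z+\bar A\mathbf d\|_1-\|\mathbf z\|_1.$$
The function $L$ is convex and $L(\mathbf 0)=0$. Let $F(\mathbf d)=EL(\mathbf d)$ be its mean function. The usual cone argument [3, 11, 14] places $\mathbf h$ in
$$\Gamma=\big\{\mathbf d:\ \|\mathbf d_T\|_1\ge\bar c\|\mathbf d_{T^C}\|_1\ \text{ and }\ M(\mathbf d)\le\alpha N(\mathbf d)\big\},\qquad T=T(\mathbf d).$$

**Lemma 3.1.** *On $\mathcal E$, we have $\mathbf h\in\Gamma$ and $L(\mathbf h)\le\lambda(\sqrt\kappa+\gamma)N(\mathbf h)$.*

*Proof.* With $T=T(\mathbf h)$,
$$-\frac\beta c\|\mathbf h\|_1\le\frac{L(\mathbf h)}\lambda\le\|\mathbf h_T\|_1-\|\mathbf h_{T^C}\|_1+\gamma\|\mathbf h\|_2.\tag{3.1}$$
The left inequality follows from $L(\mathbf h)\ge\langle A^\top\mathbf u,W^{-1}\mathbf h\rangle$. The right one holds with $\Lambda$ in place of $T$, by the minimality of $\hat{\mathbf x}$ and the triangle inequality, and passing to $T$ can only increase the bound.

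Inserting $\|\mathbf h\|_2\le\|\mathbf h\|_1$ in (3.1) gives $\|\mathbf h_T\|_1\ge\bar c\|\mathbf h_{T^C}\|_1$. Now write $N=N(\mathbf h)$ and $M=M(\mathbf h)$. We have $\|\mathbf h_T\|_1\le\sqrt\kappa N$, and $\|\mathbf h\|_2\le N+M$ by Lemma 2.1. Thus (3.1) also gives
$$-\frac\beta c\sqrt\kappa\,(N+M)\le\frac{L(\mathbf h)}\lambda\le(\sqrt\kappa+\gamma)N-(\sqrt\kappa-\gamma)M.$$
This proves the bound on $L(\mathbf h)$. It also yields $\big((c-\beta)\sqrt\kappa-c\gamma\big)M\le\big((c+\beta)\sqrt\kappa+c\gamma\big)N$. Since $c\gamma<c-\beta$, we obtain $M\le\alpha N$. □

We recall the design constants of [11].

- $\lambda_k^u$ and $\lambda_k^l$ are the maximum and minimum of $\|\bar A\mathbf d\|_2^2/n$ over unit vectors with at most $k$ nonzero entries.
- $\theta_{\kappa,2\kappa}$ is the maximum of $|\langle\bar A\mathbf d,\bar A\mathbf d'\rangle|/n$ over unit vectors with disjoint supports of sizes at most $\kappa$ and $2\kappa$.
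- The $\ell_1$ restricted eigenvalue $K=K_{2\kappa}^l(\bar c)$ is the largest number such that $\|\bar A\mathbf d\|_1\ge nK\|\mathbf d_S\|_2$ whenever $|S|\le2\kappa$ and $\|\mathbf d_S\|_1\ge\bar c\|\mathbf d_{S^C}\|_1$.

By the last definition and Lemma 2.1,
$$\|\bar A\mathbf d\|_1\ge nKN(\mathbf d),\qquad\|\mathbf d\|_2\le\sqrt{1+\alpha}\,N(\mathbf d)\qquad(\mathbf d\in\Gamma).\tag{3.2}$$
We need to control $L$ only on a slice $\Gamma_r=\{\mathbf d\in\Gamma:N(\mathbf d)=r\}$.

**Lemma 3.2.** *For each $r>0$, the event*
$$\Omega_r=\Big\{\sup_{\Gamma_r}(F-L)\le6\sigma(1+\alpha)\sqrt{\lambda_\kappa^u}\;nr\delta\Big\}$$
*has probability at least $1-m^{-4\kappa(\sigma^2-1)}$.*

*Proof.* Let $B$ consist of $\kappa$ columns of $\bar A/\sqrt{n\lambda_\kappa^u}$, so that its operator norm is at most one. As in [8], we linearize the square with an independent standard Gaussian vector $\boldsymbol\xi\in\mathbb R^\kappa$. Since $\cosh x\le e^{x^2/2}$,
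$$Ee^{\frac49\|B^\top\boldsymbol\varepsilon\|_2^2}=Ee^{\frac{\sqrt8}3\langle\boldsymbol\varepsilon,B\boldsymbol\xi\rangle}\le Ee^{\frac49\|\boldsymbol\xi\|_2^2}=3^\kappa.\tag{3.3}$$
Apply Lemma 2.3 with $V=\bar A\Gamma_r$ and
$$2X_i(s)=E(|z_i+s|-|z_i|)-(|z_i+s|-|z_i|),\qquad\Phi(x)=\exp\frac{4x_+^2}{9n\lambda_\kappa^u(1+\alpha)^2r^2}.$$
By Lemma 2.1, $\langle\boldsymbol\varepsilon,\bar A\mathbf d\rangle\le(1+\alpha)rN(\bar A^\top\boldsymbol\varepsilon)$ on $\Gamma_r$. Summing (3.3) over the choices of $B$, we obtain
$$E\,\Phi\Big(\tfrac12\sup_{\Gamma_r}(F-L)\Big)\le E\exp\frac{4N(\bar A^\top\boldsymbol\varepsilon)^2}{9n\lambda_\kappa^u}\le\binom m\kappa3^\kappa\le m^{4\kappa}.$$
Outside $\Omega_r$, the variable under the first expectation exceeds $m^{4\kappa\sigma^2}$. Markov's inequality completes the proof. □

To state the theorem, put
$$\rho=\frac{\lambda_{2\kappa}^l-\alpha\theta_{\kappa,2\kappa}}{\sqrt{\lambda_{2\kappa}^u}},\qquad D=2c+(1+\alpha)\Big(\frac{2c\gamma}{\sqrt\kappa}+\sqrt2\big(1+2\sigma\sqrt{\lambda_\kappa^u}\big)\Big).$$
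Since $1+\alpha=\frac{2c\sqrt\kappa+t-c}{(c-\beta)(\sqrt\kappa-1)}$, the two design hypotheses of [11, Theorem 3.6] are exactly
$$\rho>0\tag{H1}$$
and
$$D\delta<\frac{3K}{16\sqrt2}.\tag{H2}$$
The constant printed there and the corrected constant are, respectively,
$$C=\frac{16\sqrt2\,\beta(1+\alpha)D}{a\rho^2},\qquad C_*=\frac{14\,\beta\sqrt{1+\alpha}\,D}{aK^2}.$$

**Theorem 3.3.** *In the setting of Section 2, there is an event $\Omega$ with $\mathcal P(\Omega)\ge1-2m^{-4\kappa(\sigma^2-1)}$ such that, on $\mathcal E\cap\Omega$, every minimizer in (1.1) has the following properties.*

(i) *If (H2) holds, then*
$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le C_*\sqrt{\frac{\kappa\log m}n}.$$

(ii) *If (H1) and (H2) hold, and either $K\ge\frac23\rho$ or $\|A(\hat{\mathbf x}-\mathbf x^*)\|_\infty\le6/a$, then the same bound holds with $C$ in place of $C_*$.*

*Proof.* We take $\Omega$ to be the intersection of the events $\Omega_r$ for the at most two nonrandom radii chosen below.

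Suppose that $\mathcal E\cap\Omega_r$ occurs and $N(\mathbf h)\ge r$. By Lemma 3.1 and the convexity of $L$, the vector $\mathbf d=r\mathbf h/N(\mathbf h)$ lies in $\Gamma_r$ and satisfies $L(\mathbf d)\le\lambda(\sqrt\kappa+\gamma)r$. Since $\lambda\sqrt\kappa=2cn\delta$, Lemma 2.2 and the definition of $\Omega_r$ give
$$\frac1n\sum_i\psi\big(|(\bar A\mathbf d)_i|\big)\le\frac{F(\mathbf d)}n\le\Big(2c+\frac{2c\gamma}{\sqrt\kappa}+6\sigma(1+\alpha)\sqrt{\lambda_\kappa^u}\Big)r\delta\le\frac3{\sqrt2}\,rD\delta.\tag{3.4}$$

(i) Take $r=14D\delta/(aK^2)$. Then $aKr<15/8$ by (H2). By Jensen's inequality and (3.2), the left side of (3.4) is at least
$$\psi(Kr)=\frac{42\,rD\delta}{12+4aKr}>\frac{28}{13}\,rD\delta>\frac3{\sqrt2}\,rD\delta.$$
This contradiction shows that $N(\mathbf h)<r$. By (3.2),
$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le\beta\|\mathbf h\|_2\le\beta\sqrt{1+\alpha}\,r=C_*\delta.$$

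(ii) Since $\alpha>1$, we have $C_*/C\le7\rho^2/(16K^2)$. Hence (i) settles the case $K\ge\frac23\rho$.

In the other case, take $r=32D\delta/(a\rho^2)$ and suppose again that $N(\mathbf h)\ge r$. We bound $\|\bar A\mathbf d\|_2$ from below by the argument of [4, 5]. Sort the coordinates of $\mathbf d$ by decreasing modulus into blocks $T_0,T_1,\dots$ of size $\kappa$, the last possibly shorter, and let $U=T_0\cup T_1$. From $\|\mathbf d_{T_{j+1}}\|_2\le\|\mathbf d_{T_j}\|_1/\sqrt\kappa$ we get $\sum_{j\ge2}\|\mathbf d_{T_j}\|_2\le M(\mathbf d)\le\alpha\|\mathbf d_U\|_2$. Therefore
$$\sqrt{n\lambda_{2\kappa}^u}\,\|\mathbf d_U\|_2\|\bar A\mathbf d\|_2\ge\langle\bar A\mathbf d_U,\bar A\mathbf d\rangle\ge n(\lambda_{2\kappa}^l-\alpha\theta_{\kappa,2\kappa})\|\mathbf d_U\|_2^2,$$
and so $\|\bar A\mathbf d\|_2\ge\sqrt n\,\rho r$.

By assumption, $\|\bar A\mathbf d\|_\infty\le\|\bar A\mathbf h\|_\infty\le6/a$. On $[0,6/a]$ we have $\psi(s)\ge as^2/12$. The left side of (3.4) is thus at least $a\rho^2r^2/12=\frac83rD\delta$, again a contradiction. Hence $N(\mathbf h)<r$, and $\|\hat{\mathbf x}-\mathbf x^*\|_2\le\beta\sqrt{1+\alpha}\,r\le C\delta$. □

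**Remark 3.4.** We have $\mathcal P(\mathcal E)\ge1-2/m\ge1/m$. Conditionally on the standing assumption $\mathcal E$, the conclusions therefore hold with probability at least $1-2m^{-4\kappa(\sigma^2-1)+1}$, the level stated in [11]. Their unconditional probability is at least $1-2/m-2m^{-4\kappa(\sigma^2-1)}$. The $z_i$ need not be identically distributed.

**Remark 3.5.** The original proof relies on [11, Lemma 2.4], taken from [14, Lemma 7]. That lemma asserts that
$$\sum_i|v_i|\min\{|v_i|,\omega\}\ge\|\mathbf v\|_2^2\qquad\text{whenever }\|\mathbf v\|_1<n\omega/2.$$
This fails for $\omega=1$ and $\mathbf v=(2,0,0,0,0)$. In fact the inequality holds if and only if $\|\mathbf v\|_\infty\le\omega$. It is applied in [11] with $\mathbf v=\bar A\mathbf h$ and $\omega=6/a$, so its validity is exactly the second alternative in (ii).

That alternative can be guaranteed from the design. The proof of (i) gives $\|\mathbf h\|_1\le14(1+\alpha)\sqrt\kappa\,D\delta/(aK^2)$, so it suffices that
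$$7(1+\alpha)\sqrt\kappa\,D\delta\,\max_{i,j}|\bar A_{ij}|\le3K^2.$$

## 4 A Counterexample and Sharpness

The printed constant does not involve $K$. However, a column may carry most of its Euclidean norm in one row, and a single row has little influence on the LAD loss. We turn this observation into a counterexample.

Let $m=n^2$, $\kappa=4$, $W=I$, $c=3$, $t=2$ and $\sigma=2$. Take $\mathbf x^*=(1,1,1,1,0,\dots,0)^\top$, and let the $z_i$ be uniform on $[-1,1]$. Then (2.1) holds with $a=2$, and
$$\beta=1,\qquad\gamma=\tfrac13,\qquad\bar c=\tfrac15,\qquad\alpha=\tfrac92,\qquad\lambda=3n\delta.$$

**Proposition 4.1.** *Fix $\tau\in(0,1)$. There are $n\times m$ matrices $A$, with columns of norm $\sqrt n$, that have the following properties as $n\to\infty$.*

(i) *$\lambda_4^u,\lambda_8^u,\lambda_8^l\to1$ and $\theta_{4,8}\to0$, and eventually $\tau/2\le K\le2\tau$. In particular, (H1) and (H2) hold for large $n$.*

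(ii) *With probability tending to one, $\mathcal E$ occurs and every minimizer in (1.1) satisfies*
$$\|\hat{\mathbf x}-\mathbf x^*\|_2\ge\frac{\delta}{9\tau^2}.$$

*Proof.* Put $\mu=n^{-1/3}$. For large $n$, there is a matrix $G\in\{\pm1\}^{n\times m}$ such that
$$\Big|\frac1n\sum_i\prod_{j\in J}G_{ij}\Big|\le\mu\qquad\text{for all }J\subset[m]\text{ with }1\le|J|\le4.\tag{4.1}$$
Indeed, by Hoeffding's inequality a uniformly random sign matrix violates (4.1) with probability at most $2m^4e^{-n\mu^2/2}$, which tends to zero. Fix such a $G$. Obtain $A$ from it by changing only the first column:
$$A_{11}=\sqrt{n-\tau^2(n-1)},\qquad A_{i1}=\tau G_{i1}\quad(i\ge2).$$

(i) The matrix $A^\top A/n$ has unit diagonal, and its other entries have modulus at most $\mu+2n^{-1/2}$. This gives the four limits. Testing the first coordinate vector $\mathbf e_1$ gives $K\le\tau+n^{-1/2}$.

For the lower bound, let $\mathbf d\ne\mathbf 0$ be admissible in the definition of $K$. Then $\|\mathbf d\|_1\le6\sqrt8\,\|\mathbf d\|_2\le17\|\mathbf d\|_2$. Put $\mathbf d'=(\tau d_1,d_2,\dots,d_m)^\top$, and scale so that $\|\mathbf d'\|_2=1$. Then $\|\mathbf d\|_2\le1/\tau$ and $\|\mathbf d'\|_1\le17/\tau$. For $\mathbf v=G\mathbf d'$, expanding the powers and using (4.1) gives
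$$\frac1n\sum_iv_i^2\ge1-\mu\|\mathbf d'\|_1^2,\qquad\frac1n\sum_iv_i^4\le3+\mu\|\mathbf d'\|_1^4.$$
By Hölder's inequality, uniformly in $\mathbf d$,
$$\frac{\|\mathbf v\|_1}n\ge\Big(\frac1n\sum_iv_i^2\Big)^{3/2}\Big(\frac1n\sum_iv_i^4\Big)^{-1/2}\ge\frac1{\sqrt3}-o(1).$$
The vectors $A\mathbf d$ and $\mathbf v$ agree outside the first coordinate, and $|v_1|\le17/\tau$. For large $n$ it follows that $\|A\mathbf d\|_1/n\ge\frac12\ge\frac\tau2\|\mathbf d\|_2$. Hence $K\ge\tau/2$. Finally, $\rho\to1$, $D$ is bounded and $\delta\to0$, so (H1) and (H2) hold eventually.

(ii) Let $Q(\mathbf d)$ be the objective of (1.1) at $\mathbf x^*-\mathbf d$ minus its value at $\mathbf x^*$. Put $s=\delta/\tau^2$, which is less than one for large $n$. Then
$$Q(s\mathbf e_1)\le L(s\mathbf e_1)-\tfrac23\lambda s.$$
For uniform noise, $E(|z_i+v|-|z_i|)\le\min\{|v|,v^2/2\}$. Treating the first row separately, we find
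$$F(s\mathbf e_1)\le s\sqrt n+\tfrac12n\tau^2s^2=s\sqrt n+\tfrac16\lambda s.$$
Also $\operatorname{Var}L(s\mathbf e_1)\le s^2\sum_iA_{i1}^2=ns^2$, and $\sqrt n=o(\lambda)$. By Chebyshev's inequality, $L(s\mathbf e_1)\le\lambda s/3$ with probability tending to one. In that case every minimizer satisfies
$$Q(\mathbf h)\le Q(s\mathbf e_1)\le-\lambda s/3.$$
On $\mathcal E$, the left inequality in (3.1) and the triangle inequality give
$$\frac{Q(\mathbf h)}\lambda\ge-\tfrac13\|\mathbf h\|_1-\|\mathbf h_\Lambda\|_1+\|\mathbf h_{\Lambda^C}\|_1-\tfrac13\|\mathbf h\|_2\ge-\tfrac43\|\mathbf h_\Lambda\|_1-\tfrac13\|\mathbf h\|_2\ge-3\|\mathbf h\|_2.$$
Thus $\|\mathbf h\|_2\ge s/9$. Since $\mathcal P(\mathcal E)\to1$, the proof is complete. □

**Remark 4.2.** In these examples $D\to6+\frac{11}2(1+5\sqrt2)$. The printed constant therefore satisfies $C<3200$ for large $n$, whatever the value of $\tau$. For $\tau=1/200$, the error exceeds $4400\,\delta$ with probability tending to one, which disproves [11, Theorem 3.6] as printed.

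For general $\tau$, the error is at least $\delta/(36K^2)$ with probability tending to one, while $C_*K^2$ converges to a number independent of $\tau$. Hence the factor $K^{-2}$ in Theorem 3.3(i) cannot be replaced by any factor of smaller order as $K\to0$.

## 5 Conclusions

The error bound for (1.1) follows from three steps: rescale the error onto one slice of a cone, compare the centered loss on that slice with a sum of random signs, and bound the mean loss by Jensen's inequality. The argument needs only (H2) among the design hypotheses of [11] and attains the confidence level stated there. Its constant differs from the printed one, which is false in general and valid under either condition of Theorem 3.3(ii).
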